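# The Role of Depth in Learning Ordered Noisy-Or Networks From Noisy Non-Null Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many cases are needed to construct a noisy-or belief network from a database in which null cases are absent and each value has been inverted with probability $p<1/2$. The node order and $p$ are given. The network has a margin $\gamma$, which means roughly that each parameter has an effect of size $\gamma$ on the non-null cases. We show that a network of $n$ nodes and depth $L$, with any number of parents per node, can have its structure recovered exactly from $(n/\gamma)^{O(L)}(1-2p)^{-4}$ cases and in comparable time. The method reads only the frequencies of single variables and pairs. It needs the probability of the null case only when the network has a single root.

We then show that the depth belongs in the exponent. Fix $k$, and let $L$ be at most a small multiple of $\log n$. Any method that uses $F\cdot(1-2p)^{-k}$ cases at every noise level must have $F\ge n^{L/6-O(k)}$, already for margin $1/(32n^2)$. Thus no method is polynomial in $n$, $1/\gamma$ and $1/(1-2p)$, although noise-free learning is polynomial at every depth. This lower bound uses networks with leaks and very rare causes, and noise levels close to $1/2$.

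## 1 Introduction

Classical methods for constructing belief networks, such as the K2 algorithm [6] and extended Hebbian learning (EHL) [14], expect a database that follows the distribution of the domain. Peng, Zhou and Cho [15] examined two common departures from this ideal in noisy-or networks. Cases in which every variable is normal are not collected, and recorded values are randomly inverted. They showed that the first defect can make K2 link independent roots, and that the second keeps the spurious weights of EHL from converging to zero. They proposed repairs and tested them by simulation, without guarantees of recovery.

Later work has treated selection in a Bayesian manner [5], and has treated noise mainly by inverting it. Halpern, Horng and Sontag [9] recover the joint distributions of small sets of variables from noisy copies with known error rates, and pass them to an ordinary structure learner. For a node with $d$ parents this uses moments of order at least $d+1$, at a cost exponential in $d$. They avoid this cost for a final noisy-or layer whose causes are independent or form a tree. For Ising models, Goel, Kane and Klivans [8] tolerate known noise at a cost exponential in the total weight at a node. Methods for hidden causes [2,10] allow many parents but concern two layers.

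The dependence on $d$ matters, because the purpose of the noisy-or model is to let a node have many parents [13]. It also has a real source. For an arbitrary distribution, estimating the probability that $d$ variables are all normal takes $\exp(\Omega(d^{1/3}))$ noisy cases [7,16].

We ask whether noisy-or networks with many parents per node can nevertheless be learned efficiently from noisy non-null data. As is customary in learning with noise [1], efficiency includes polynomial dependence on $1/(1-2p)$. We assume a known node order, as in [15], a known noise level, and a margin condition. The answer then depends on the depth.

1. At every fixed depth, polynomial time and polynomially many cases suffice, whatever the in-degree. The probability of the null case must be given unless there are at least two roots, but the cost does not depend on it (Theorem 2).
2. For networks with leaks, the exponent must grow linearly with the depth, up to depths of order $\log n$. This holds for all methods whose cost is polynomial in $1/(1-2p)$, even with unlimited computation (Theorems 3 and 4).

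Our method fits each node to observed pair frequencies, using cases simulated from the part of the network already learned. Schäfer [17] used such a sequential Monte Carlo fit to generate binary vectors with prescribed correlations, and proved that the fit is unique for smooth bijective link functions. Our convex objective is the matching loss of [3], also underlying [12]. The new elements are the treatment of absent null cases, the selection of parents, and the bound showing that errors compound with the depth rather than with the number of nodes. On the negative side, Bento and Montanari [4] gave Ising models with different graphs and asymptotically equal low-order marginals. We need agreement to an arbitrarily high power of $1/n$, and obtain it by a recursive construction.

Section 2 defines the model and the margin. Section 3 presents the learning method and Section 4 the lower bound. Section 5 gives some complementary results, and Section 6 states what remains open. The longer proofs are in the appendix.

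## 2 Background

### 2.1 Noisy-Or Networks and Realistic Data

The nodes are $v_1,\dots,v_n$, with $n\ge2$, and links go from lower to higher subscripts. A case is a vector $x\in\{0,1\}^n$, and we put $x_0=1$. The distribution $P$ of a noisy-or network is given by

$$P(x_i=0\mid x_1,\dots,x_{i-1})=f_i(x)=\prod_{j=0}^{i-1}(1-c_{ji}x_j).\tag{1}$$

For $j\ge1$, $c_{ji}\in[0,1]$ is a *causal strength*, and $\pi_i=\{j\ge1:c_{ji}>0\}$ is the parent set. The number $c_{0i}\in[0,1)$ is the *leak* of $v_i$. For a root, that is, a node without parents, the leak is the prior probability. A network is *leak-free* if only its roots have positive leaks, as in [15].

The *depth* is the largest number of nodes on a directed path. A network is *layered* if its nodes are numbered layer by layer and all links join consecutive layers.

Let $p_\emptyset=P(x=\mathbf 0)$ and $Z=1-p_\emptyset>0$. We write $\hat P$ for $P$ conditioned on $x\ne\mathbf 0$, and $\hat E$ for its expectation. A *noisy non-null case* $x^*$ is produced as in [15, Section 5]: draw $x$ from $\hat P$, then invert each coordinate independently with probability $p<1/2$. Different cases are independent. Throughout, $\mu=1-2p$.

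For a possibly signed measure $W$ we write $W[g]=\sum_xW(x)g(x)$. For a set $S$ of nodes, $x^S=\prod_{i\in S}x_i$.

### 2.2 The Margin

A parameter that has almost no effect on the cases cannot be estimated even without noise. We say that a network has *margin* $\gamma\in(0,1/2]$ if the following hold for every $i$.

**(M1)** $\hat P(x_i=1)\ge\gamma$, and $c_{ji}\ge\gamma$ for all $j\in\pi_i$.

**(M2)** For every $g(x)=\prod_{j=0}^{i-1}(1-b_jx_j)$ with all $b_j\in[0,1]$,

$$\hat E|f_i-g|\ge\gamma\,|c_{ji}-b_j|\qquad\text{for all }j\in\pi_i\cup\{0\}.\tag{2}$$

These conditions do not involve the noise, and they allow $p_\emptyset$ to be arbitrarily close to 1. Lemma 2 below gives networks of arbitrary depth and in-degree with inverse polynomial margin.

### 2.3 Cases With a Single Source

Eq. (1) can be realized by independent trials. Each leak fires with probability $c_{0i}$, and each link is open with probability $c_{ji}$. A node is abnormal when it can be reached along open links from a node whose leak fires.

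Let $K_u$ be the distribution of the case when the leak of $v_u$ fires and no other does. We call this the *cascade* from $v_u$. For real weights $w$, let $K_w=\sum_uw_uK_u$.

**Lemma 1:** Let $\lambda_u=-\ln(1-c_{0u})$, $\Lambda=\sum_u\lambda_u$ and $w_u=\lambda_u/\Lambda$. Then $\hat P$ is within total variation distance $Z$ of $K_w$. Given that the case is non-null, the leak of $v_u$ is the only one to fire with probability at least $p_\emptyset w_u$.

**Proof:** Give each node an independent Poisson count of mean $\lambda_u$, and let its leak fire when the count is positive. Given that the total count is positive, it equals 1 with probability $\Lambda e^{-\Lambda}/(1-e^{-\Lambda})\ge e^{-\Lambda}=p_\emptyset$. In that event it falls on $v_u$ with probability $w_u$. □

**Lemma 2:** Consider a layered network with leaks at most $1/2$. Suppose that, given a non-null case, each leak is the only one to fire with probability at least $\alpha$. Then (M2) holds with $\gamma=\alpha/(8n)$.

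**Proof:** Fix $i$ and $g$, and let $r=\hat E|f_i-g|/\alpha$. Then $K_u[\,|f_i-g|\,]\le r$ for every $u$.

Under $K_i$ all predecessors of $v_i$ are normal, so $|c_{0i}-b_0|\le r$. If $u<i$ is in the layer of $v_i$, then under $K_u$ the only abnormal predecessor is $v_u$, which is not a parent. Hence $(1-b_0)b_u\le2r$.

If $j\in\pi_i$, then under $K_j$ the abnormal predecessors are $v_j$ and some nodes in the layer of $v_i$. Thus $g$ is within $2nr$ of $(1-b_0)(1-b_j)$, while $f_i=(1-c_{0i})(1-c_{ji})$. It follows that $(1-c_{0i})|c_{ji}-b_j|\le(2n+2)r$, and so $|c_{ji}-b_j|\le8nr$. □

## 3 Learning From Pair Frequencies

The *pair frequencies* of a network are $m_{jk}=\hat E[x_jx_k]$ for $1\le j\le k\le n$. They are what a plain Hebbian rule accumulates, and noise is easily removed from them. Put

$$y_j=(x_j^*-p)/\mu.\tag{3}$$

Then $y_j$ has mean $m_{jj}$, and $y_jy_k$ has mean $m_{jk}$ for $j<k$.

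It was observed in [15] that removing null cases makes the roots negatively correlated. The size of this effect tells us how many null cases were removed.

**Lemma 3:** If there are at least two roots and all $m_{jj}>0$, then

$$Z=\min_{j<k}\frac{m_{jk}}{m_{jj}m_{kk}}.\tag{4}$$

**Proof:** By Harris's inequality [11], increasing functions of independent binary trials are nonnegatively correlated. Applied to $x_j$ and $x_k$ under $P$, it gives $Zm_{jk}\ge Z^2m_{jj}m_{kk}$. Equality holds for two roots. □

The pair frequencies in fact determine the whole distribution. This is the noisy-or counterpart of the uniqueness statement in [17, Theorem 3.2].

**Theorem 1:** Two networks with the same node order, the same $p_\emptyset$ and the same pair frequencies have the same distribution.

**Proof:** Suppose they agree on $v_1,\dots,v_{i-1}$, and let $f,f'$ be their functions at $v_i$. For $0\le j<i$, both $P[fx_j]$ and $P[f'x_j]$ equal $P[x_j]-P[x_jx_i]$.

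Let $J$ be the set of $j$ with $c_{ji}=1$ or $c'_{ji}=1$. For $j\in J$ the common value is zero, so $f=f'=0$ almost surely when $x_j=1$. On the remaining cases, $\ln f-\ln f'$ equals a linear combination $l(x)$ of the $x_j$ with $j\notin J$. Hence $(f-f')l\ge0$, while $P[(f-f')l]=0$. Therefore $f=f'$ almost surely. □

We now turn this argument into a method, which we call *simulated pair matching* (SPM). It has an accuracy parameter $\eta$. Let $B=\ln(1/\eta)$, and for $\theta\in[0,B]^i$ let $g_\theta(x)=\exp(-\sum_{j=0}^{i-1}\theta_jx_j)$.

**Preparation.** Compute estimates $\tilde m_{jk}$ by averaging $y_j$ and $y_jy_k$ over the database. If $p_\emptyset$ is given, put $\tilde Z=Z$. Otherwise compute $\tilde Z$ from Eq. (4) with these estimates, and cap it at 1. Put $z=\max(\tilde Z,\eta)$. The database is not used again.

**For** $i=1$ **to** $n$ **do** the following four steps.

1. *Simulate.* Let $Q$ be the network learned on $v_1,\dots,v_{i-1}$. Form a measure $W$ that puts mass $Q(\mathbf 0)/z$ on the null case and divides mass $(1-Q(\mathbf 0))/z$ equally among non-null cases simulated from $Q$. Define the convex function
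$$\Phi(\theta)=W[g_\theta]+\theta_0(1/z-\tilde m_{ii})+\sum_{j=1}^{i-1}\theta_j(\tilde m_{jj}-\tilde m_{ji}).\tag{5}$$
2. *Select parents.* For $1\le j<i$, declare $v_j$ a parent if imposing $\theta_j=0$ raises the minimum of $\Phi$ over $[0,B]^i$ by more than $\gamma^4/4$.
3. *Fit strengths.* Minimize $\Phi$ with $\theta_j=0$ for every $j\ge1$ that was not selected. Call the result $\tilde\theta$, and put $\tilde g=g_{\tilde\theta}$ and $\tilde c_{ji}=1-e^{-\tilde\theta_j}$ for $j\ge1$.
4. *Fit the leak.* Put $\tilde c_{0i}=z\,(\tilde m_{ii}-W[\tilde g(\mathbf 0)-\tilde g])$, clipped to $[0,1]$.

All minima are computed to additive accuracy $\eta$. A non-null case is simulated by drawing its first abnormal node and continuing forward, so small leaks cause no delay. For $j\ge1$, the derivative $\partial\Phi/\partial\theta_j$ compares how often $v_j$ is abnormal and $v_i$ normal in the data and in the simulation.

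**Theorem 2:** There is an absolute constant $C$ with the following property. Let a network have depth at most $L$ and margin $\gamma$. Suppose that the node order, $p$, $L$ and $\gamma$ are given, and that either $p_\emptyset$ is given or there are at least two roots. Let $\varepsilon,\delta\in(0,1/2)$. With a suitable $\eta$, SPM uses at most

$$(n/\gamma)^{CL}\,\varepsilon^{-C}\,\mu^{-4}\ln(1/\delta)\tag{6}$$

noisy non-null cases and arithmetic operations. With probability at least $1-\delta$, it returns the exact DAG, every parameter to within $\varepsilon$, and the non-null distribution to within $\varepsilon$ in total variation.

The proof is in the appendix. Its main point is the separation of Steps 2 and 3. Selecting the parents of $v_i$ involves all its predecessors, but needs only modest accuracy and has a discrete outcome. Fitting the strengths involves only its ancestors, and magnifies their errors by a polynomial factor. Errors therefore compound only along directed paths. Step 4 makes the error in a leak small relative to $z$, which keeps the cost independent of $p_\emptyset$.

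## 4 Learning Deep Networks

One might hope to remove $L$ from the exponent in Eq. (6) by using triples or larger sets of variables, at the price of a higher power of $1/\mu$. In this section we show that no fixed order suffices.

**Theorem 3:** For every $k\ge1$ there is $a_k>0$ such that the following holds for all sufficiently large $n$ and all integers $5\le L\le a_k\log_2n$. Put $\tau=n^{-(L-4)/6}$. There are two layered networks on the same $n$ ordered nodes whose DAGs differ in one link and whose non-null distributions satisfy

$$|\hat P_0[x^S]-\hat P_1[x^S]|\le\tau\qquad\text{for all }|S|\le k.\tag{7}$$

Both have depth at most $L$, margin $1/(32n^2)$ and at least two roots. They have a leak at every node, and a common value of $Z$, which is at most $\tau$.

The construction is in the appendix, and its idea is as follows. Suppose that we raise the leaks of $q$ nodes with the same small set of parents, each by $1/q$ units. The total change is one unit. Its effect on all frequencies of order at most $k$ can be cancelled by a change of only $O(1/q)$ units in the joint distribution of the parents. That smaller change is supplied by a bounded number of copies of the same construction, placed two layers earlier. Every two layers thus reduce the visible effect by a factor of order $q$, while multiplying the number of nodes by a constant.

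Heavy noise suppresses the frequencies of higher order, so Theorem 3 limits every learning method.

**Theorem 4:** Let $k,n,L$ be as in Theorem 3. Suppose that a method, given the node order, $p$, $p_\emptyset$ and $N$ noisy non-null cases, finds the DAG of each of the two networks with probability at least $2/3$. If $\mu\le1/(2n)$, then

$$N\ge c_k\min\{n^{(L-4)/3},\ (n\mu^2)^{-(k+1)}\},\tag{8}$$

where $c_k>0$ depends only on $k$. In particular, if the method succeeds at every noise level with $N\le F\mu^{-k}$, where $F$ does not depend on $p$, then

$$F\ge c_k(2n)^{-k}n^{(L-4)/6}.\tag{9}$$

**Proof:** Let $\chi_S=\prod_{i\in S}(1-2x_i)$ and $\Delta_S=\hat P_0[\chi_S]-\hat P_1[\chi_S]$. By Eq. (7), $|\Delta_S|\le3^k\tau$ for $|S|\le k$, and always $|\Delta_S|\le2$.

Let $P_0^*,P_1^*$ be the noisy distributions. Noise multiplies the mean of $\chi_S$ by $\mu^{|S|}$. Every noisy case has probability at least $p^n=2^{-n}(1-\mu)^n\ge2^{-n-1}$. By Parseval's identity and $n\mu^2\le1/4$,

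$$\sum_x\frac{(P_0^*(x)-P_1^*(x))^2}{P_1^*(x)}\le2\sum_S\mu^{2|S|}\Delta_S^2\le4\cdot9^k\tau^2+16(n\mu^2)^{k+1}.$$

The left side bounds the Kullback–Leibler divergence per case. The method succeeds only if the two distributions of databases are at total variation distance at least $1/3$. By Pinsker's inequality, their divergence is then at least $2/9$. This gives Eq. (8).

Now take $\mu=\tau^{1/(k+1)}/(2n)$. Then $N\ge c_k\tau^{-2}$, and $F\ge N\mu^k\ge c_k\tau^{-1}(2n)^{-k}$. □

Consequently no method has a sample size polynomial in $n$, $1/\gamma$ and $1/\mu$ over all depths. Indeed, when the depth is unrestricted, Eq. (9) forces $F\ge n^{\Omega(\log n)}$ for each fixed $k$.

The two bounds also meet at a single noise level. Fix $L\ge5$, and take $k=L$ and $\mu=1/(2n)$. For networks of depth at most $L$ with margin $1/(32n^2)$ and at least two roots, the number of cases needed lies between $\Omega(n^{(L-4)/3})$ and $n^{O(L)}$.

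## 5 Additional Results

SPM uses simulation because the joint distribution of many parents is hard to read from noisy cases. Where it can be read directly, errors do not compound.

**Theorem 5:** Keep the assumptions of Theorem 2, except for the bound on the depth. Variants of SPM return the same output, with the same probability, in the following situations.

(a) If $p=0$, then $(n/(\gamma\varepsilon))^{C}\ln(1/\delta)$ cases and operations suffice.

(b) Suppose that no directed path contains more than $H$ nodes having more than $d$ parents, where $H$ and $d$ are given. Then $(n/\gamma)^{C(H+1)}\varepsilon^{-C}(2/\mu)^{2d+4}\ln(1/\delta)$ cases suffice, and the time is polynomial in this number.

Part (a) shows that the networks of Theorem 3 are easy to learn from noise-free non-null data. Part (b) gives polynomial learning at fixed $p$ and inverse polynomial margin for networks of any depth, provided each path meets only a bounded number of nodes with more than $O(\log n)$ parents.

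The networks of Theorem 3 have leaks. For the leak-free networks of [15] we prove a corresponding statement only for pairs. It holds with ordinary priors and up to linear depth.

**Theorem 6:** Let $q\ge3$, $h\ge1$ and $n=qh+3$. There are two leak-free networks on $n$ ordered nodes, with different DAGs, whose pair frequencies differ by at most $(q-1)^{-h}$. Both have depth $h+2$, margin $\Omega(n^{-2})$, and two roots of prior $1/2$.

Thus, in the leak-free model too, a method that is supplied only with approximate pair frequencies needs them to a precision exponential in the depth.

## 6 Conclusions

Given the node order, the noise level and a margin, noisy-or networks of bounded depth can be constructed in polynomial time from noisy non-null data. Neither the number of parents nor the rarity of non-null cases is an obstacle, and with two roots the number of absent cases need not be known. When leaks are allowed and the cost must be polynomial in $1/(1-2p)$, an exponent linear in the depth is unavoidable, up to logarithmic depth.

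Three questions remain open. Our lower bound needs $p$ close to $1/2$, and we have not determined whether all depths can be learned in polynomial time at a fixed noise level. We also do not know whether frequencies of some fixed order above two remove the dependence on depth for leak-free networks. Finally, it would be useful to extend Theorem 2 to an unknown noise level or node order.

## Appendix

### 1. Proof of Theorem 2.

Put $R=C_1n^3/\gamma^2$, $\eta=\varepsilon^4(\gamma/n)^{C_2L}$ and $\kappa=nB\eta$. The constant $C_1$ is fixed at the end of the proof. The constants hidden in $O(\cdot)$ are absolute and do not depend on $C_1$ or $C_2$. Since $\kappa\le n\sqrt\eta$ and $n/\gamma\ge4$, we can choose $C_2$ so that

$$4nR^L\sqrt\kappa\le\alpha_0\,\varepsilon\gamma^4,\tag{10}$$

where $\alpha_0$ is a sufficiently small absolute constant.

*Sampling errors and cost.* We have $|y_j|\le1/\mu$. By Hoeffding's inequality, $O(\mu^{-4}\eta^{-6}\ln(n/\delta))$ cases give $|\tilde m_{jk}-m_{jk}|\le\eta^3$ for all $j,k$, with probability at least $1-\delta/2$. By (M1), each ratio in Eq. (4) then has error $O(\eta^3/\gamma^2)$. Hence $|\tilde Z-Z|\le\eta^2$.

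In Step 1 the simulated mass is at most $1/\eta$, and $g_\theta$ is 1-Lipschitz in $\theta$ for the $\ell_1$ norm. Apply Hoeffding's inequality on a grid of mesh $\eta^2/(4n)$. With $(n/\eta)^{O(1)}\ln(1/\delta)$ fresh simulated cases per node, we obtain

$$|W[g_\theta]-Q[g_\theta]/z|\le\eta\qquad\text{for all }i\text{ and }\theta,\tag{11}$$

with probability at least $1-\delta/2$. We assume both events from now on. Projected gradient descent performs each minimization in $(n/\eta)^{O(1)}$ iterations. The total cost therefore has the form (6).

*A reference network.* There is a network $P^\circ$, with the true causal strengths and with leaks $c^\circ_{0i}$ within $2\eta$ of the true leaks, such that $M=P^\circ/z$ satisfies

$$\sum_{x\ne\mathbf 0}|M(x)-\hat P(x)|\le6\eta.\tag{12}$$

If $\tilde Z\ge\eta$, take $P^\circ=P$, since then $|Z/z-1|\le\eta$. Otherwise $z=\eta$ and $Z\le2\eta$. In this case multiply all $\lambda_u$ by a common factor so that the non-null probability becomes $\eta$. The old and new leaks are all at most $2\eta$. By Lemma 1, the old and new non-null distributions are within $2\eta$ and $\eta$ of the same $K_w$, which gives Eq. (12).

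The measure $M$ has total mass $1/z$, and mass at most 2 outside the null case.

*The objective.* Fix $i$, and let $f^\circ$ be the function (1) of $P^\circ$ at $v_i$. Then $|f^\circ-f_i|\le2\eta$. Define

$$\phi(a,b)=a\ln(a/b)-a+b,\qquad\Psi(\theta)=M[\phi(f^\circ,g_\theta)].$$

Up to a constant, $\Psi(\theta)$ equals $M[g_\theta]+\sum_j\theta_jM[f^\circ x_j]$. Moreover, $M[f^\circ x_j]=M[x_j]-M[x_jx_i]$ is within $O(\eta)$ of the coefficient of $\theta_j$ in Eq. (5). By Eq. (11), uniformly in $\theta$,

$$\Phi(\theta)=\text{const}+\Psi(\theta)+(Q/z-M)[g_\theta]+O(\kappa).\tag{13}$$

For $a\in[0,1]$ and $b\in(0,1]$ we have $\phi(a,b)\ge(a-b)^2/2$, because $\partial^2\phi/\partial a^2\ge1$. Thus $\Psi\ge0$, and Eq. (12) gives

$$\Psi(\theta)\ge\tfrac12\big(\hat E|f_i-g_\theta|\big)^2-O(\eta).\tag{14}$$

Let $\bar\theta_j=\min\{B,-\ln(1-c^\circ_{ji})\}$ and $\bar g=g_{\bar\theta}$. The vector $\bar\theta$ is supported on $\pi_i\cup\{0\}$, and $0\le\bar g-f^\circ\le\eta$. Hence $\phi(f^\circ,\bar g)\le\eta$. At the null case this quantity is zero unless $c^\circ_{0i}>1-\eta$, and then $M(\mathbf 0)\le\eta/z\le1$. Therefore

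$$\Psi(\bar\theta)\le3\eta.\tag{15}$$

*The induction.* Let $\ell(i)$ be the largest number of nodes on a path ending at $v_i$, and let

$$e_i=|\tilde c_{0i}-c^\circ_{0i}|/z+\sum_{j=1}^{i-1}|\tilde c_{ji}-c_{ji}|.$$

We prove by induction on $i$ that Step 2 selects exactly $\pi_i$, and that $e_i\le R^{\ell(i)}\sqrt\kappa$.

Let $S$ be a set of nodes already processed that contains the parents of its members. Let $\sigma(S)$ be the $\ell_1$ distance between the marginals of $Q/z$ and $M$ on $S$. Write $\tilde f_j$ and $f_j^\circ$ for the functions (1) of $Q$ and $P^\circ$. Generate the two networks on $S$ with common uniform variables, and consider the first node at which they disagree. This gives

$$\sigma(S)\le2\sum_{j\in S}M[\,|\tilde f_j-f^\circ_j|\,]\le4\sum_{j\in S}e_j.\tag{16}$$

For the last inequality, bound the difference of two products by the sum of the differences of their factors, and use $M[x_0]=1/z$ and $M[x_l]\le2$ for $l\ge1$.

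*Step 2.* Take $S=\{1,\dots,i-1\}$. By Eqs. (10), (13) and (16), $\Phi$ is within $\gamma^4/20$ of $\Psi$ plus a constant.

If $j\notin\pi_i$, then $\bar\theta_j=0$. By Eq. (15), the computed increase is at most $\gamma^4/10+O(\eta)$. If $j\in\pi_i$, then (M1) and (M2) give $\hat E|f_i-g_\theta|\ge\gamma^2$ whenever $\theta_j=0$. By Eqs. (14) and (15), the computed increase is at least $\gamma^4/2-\gamma^4/10-O(\eta)$. The threshold $\gamma^4/4$ separates the two situations.

*Step 3.* Now let $S$ be the set of ancestors of $v_i$, and put $\sigma=\sigma(S)$. By Eq. (16),

$$\sigma\le4nR^{\ell(i)-1}\sqrt\kappa.\tag{17}$$

Let $r=\hat E|f_i-\tilde g|$. By (M2), the errors in the parameters of $\tilde g$ sum to at most $nr/\gamma$. Hence both $|\tilde g-\bar g|$ and $|\tilde g-f^\circ|$ are everywhere at most $nr/\gamma+3\eta$.

The functions $\tilde g$ and $\bar g$ depend only on $S$, and $\Phi(\tilde\theta)\le\Phi(\bar\theta)+\eta$. Eqs. (13)–(15) therefore give

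$$\tfrac12r^2\le(Q/z-M)[\bar g-\tilde g]+O(\kappa)\le\sigma nr/\gamma+O(\kappa).$$

It follows that

$$r=O(n\sigma/\gamma+\sqrt\kappa).\tag{18}$$

*Step 4.* Since $M[x_i]=M[1-f^\circ]$,

$$c^\circ_{0i}/z=M[x_i]-M[f^\circ(\mathbf 0)-f^\circ].$$

We compare this with the formula of Step 4. First, $|\tilde m_{ii}-M[x_i]|=O(\eta)$. Second, $W$ and $M$ have the same total mass, so replacing $W$ by $M$ in that formula costs at most $\sigma+\eta$. Third, $\tilde g(\mathbf 0)-\tilde g$ and $f^\circ(\mathbf 0)-f^\circ$ both vanish at the null case, so their integrals under $M$ differ by at most $4(nr/\gamma+3\eta)$. Clipping cannot increase the error. Together with Eq. (18), we obtain

$$e_i=O(nr/\gamma+\sigma+\eta)=O(n^2\sigma/\gamma^2+n\sqrt\kappa/\gamma).\tag{19}$$

By Eq. (17), this is at most $R^{\ell(i)}\sqrt\kappa$ when $C_1$ is large enough. The induction is complete.

By Eq. (10), all parameters are within $\varepsilon$ of their true values, and all selected links have positive learned strength. By Eqs. (12) and (16), the non-null part of the final measure $Q/z$ is within $\ell_1$ distance $\varepsilon/2$ of $\hat P$. Normalizing it at most doubles that distance. □

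### 2. Proof of Theorem 3.

*Balancing weights.* Let $s=(k+1)(k+2)/2$, and let $A$ be a set of $s$ elements. We first find real numbers $\nu(T)$, for nonempty $T\subseteq A$, such that

$$\sum_{T\supseteq S}\nu(T)\,(1-2^{-|T|})^t=\begin{cases}-1&\text{if }S=\emptyset\text{ and }t=1,\\0&\text{otherwise,}\end{cases}\tag{20}$$

for all $S\subseteq A$ and integers $t\ge0$ with $|S|+t\le k$.

Take $\nu(T)=\nu_{|T|}/\binom s{|T|}$. With $j=|S|$, the left side of Eq. (20) becomes

$$\binom sj^{-1}\sum_{a=1}^s\nu_a\binom aj(1-2^{-a})^t.$$

This gives $s$ linear equations in $\nu_1,\dots,\nu_s$. The $s$ sequences $a\mapsto\binom aj(1-2^{-a})^t$, for $j+t\le k$, span the same space as the sequences $a^j2^{-ta}$. That space is the $s$-dimensional solution space of the linear recurrence with characteristic polynomial $\prod_{t=0}^k(X-2^{-t})^{k+1-t}$. A solution that vanishes at $a=1,\dots,s$ vanishes identically. So the system is nonsingular, and $\nu$ exists.

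Let $b=\sum_T|\nu(T)|$, which depends only on $k$, and fix an integer $q\ge\max(2b,s)$.

*The networks $G_h$.* For the moment a network consists only of nodes, links and strengths, which suffice to define its cascades. We construct a layered network $G_h$, with $2h+1$ layers and at most $2^{sh+1}q$ nodes, and real weights $\omega$ on its nodes, with the following properties.

(i) $\sum_u\omega_u=1$, $\sum_u|\omega_u|\le2$, and all $|\omega_u|\le1$.

(ii) The cascade from any node misses the last layer with probability at most $h2^{-q}$.

(iii) $|K_\omega[x^S]|\le(b/q)^h+2h2^{-q}$ whenever $1\le|S|\le k$.

For $G_0$ take a single node of weight 1.

To *attach* $G_h$ to a set $T$ of nodes *with factor* $\alpha$ means the following. Add a fresh copy of $G_h$ with weights $\alpha\omega$, and add links of strength 1 from every node of its last layer to every node of $T$. No other links enter or leave the copy. Let $K_T$ be the cascade started from all nodes of $T$ at once. We claim that, in the enlarged network,

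$$\Big|\sum_{u\text{ in the copy}}\alpha\omega_uK_u[x^S]-\alpha K_T[x^S]\Big|\le|\alpha|\big((b/q)^h+4h2^{-q}\big)\qquad(1\le|S|\le k).\tag{21}$$

To see this, modify each cascade from the copy by making $T$ abnormal whether or not the last layer is reached. By (i) and (ii), the sum changes by at most $2|\alpha|h2^{-q}$. The parts inside and outside the copy are now independent. The sum becomes $\alpha K_\omega[x^{S'}]K_T[x^{S\setminus S'}]$, where $S'$ is the part of $S$ inside the copy. If $S'$ is empty, this equals $\alpha K_T[x^S]$ by (i). Otherwise $K_T[x^S]=0$, and (iii) applies. This proves Eq. (21).

To form $G_{h+1}$, take a layer $A$ of $s$ nodes of weight 0, followed by a layer $D$ of $q$ nodes of weight $1/q$. Link every node of $A$ to every node of $D$ with strength $1/2$. Attach $G_h$ to each nonempty $T\subseteq A$ with factor $\nu(T)/q$.

The number of nodes is at most $(2^s-1)2^{sh+1}q+2q\le2^{s(h+1)+1}q$. Property (i) follows from $b/q\le1/2$ and from Eq. (20) with $S=\emptyset$, $t=0$. Property (ii) holds because a cascade that reaches $A$ misses $D$ with probability at most $2^{-q}$.

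For (iii), consider the signed measure

$$J=\frac1q\sum_T\nu(T)K_T+\frac1q\sum_{u\in D}K_u.$$

We show that $J[x^S]=0$ for $1\le|S|\le k$. This is clear if $S$ meets an attached copy. Otherwise let $t=|S\cap D|$. Then $K_T[x^S]$ equals $(1-2^{-|T|})^t$ if $T\supseteq S\cap A$, and is zero if not. By Eq. (20), the first term of $J$ contributes $-1/q$ when $S$ is a single node of $D$, and zero otherwise. The second term contributes $1/q$ in exactly the same situation.

By Eq. (21), the moments in (iii) for $G_{h+1}$ are therefore at most

$$\frac bq\big((b/q)^h+4h2^{-q}\big)\le(b/q)^{h+1}+2h2^{-q}$$

in absolute value. This completes the construction.

*The two networks.* Put $a_k=1/(2s)$, $q=\lceil\sqrt n\rceil$ and $h=\lfloor(L-3)/2\rfloor$. Then $2^{sh}\le n^{1/4}$ and $n^{-h/3}\le\tau$.

Take a layer consisting of a set $A'$ of $k+1$ nodes and the node $v_{n-1}$. Follow it by a last layer consisting of $v_n$, and link each node of $A'$ to $v_n$ with strength 1. For each nonempty $T\subseteq A'$, attach $G_h$ to $T\cup\{v_{n-1}\}$ with factor $(-1)^{|T|+1}$. This uses $2h+3\le L$ layers and $O_k(n^{3/4})$ nodes. Add isolated nodes to the first layer until there are $n$.

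These are the links of network 0. Network 1 has, in addition, a link of strength $1/2$ from $v_{n-1}$ to $v_n$.

Let $\omega$ now denote the weights of all the attached copies, extended by zero. They sum to 1 and lie in $[-1,1]$. Let $I_1$ be the point mass on the case in which only $v_{n-1}$ is abnormal, and $I_2$ the point mass on the case in which only $v_{n-1}$ and $v_n$ are abnormal.

The cascade from $T\cup\{v_{n-1}\}$ is exactly $T\cup\{v_{n-1},v_n\}$. For $S\subseteq A'$, the sum of $(-1)^{|T|+1}$ over nonempty $T\supseteq S$ is 1 if $S$ is empty, and 0 if $1\le|S|\le k$. Hence Eq. (21) gives, for large $n$,

$$|(K_\omega-I_2)[x^S]|\le2^{k+1}\big((b/q)^h+4h2^{-q}\big)\le2^{k+2}\tau\qquad(1\le|S|\le k).\tag{22}$$

Define source weights for the two networks by

$$w^1_u=\frac1n,\qquad w^0_u=\frac1n+\frac{\omega_u-\mathbf 1\{u=n-1\}}{2n}.$$

Both vectors sum to 1, and all their entries are at least $1/(2n)$.

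A cascade from $u\ne n-1$ has the same distribution in both networks: if it reaches $v_{n-1}$, it also reaches $A'$ and hence $v_n$. The cascade from $v_{n-1}$ is $I_1$ in network 0 and $(I_1+I_2)/2$ in network 1. Using superscripts for the network,

$$K^0_{w^0}-K^1_{w^1}=\frac{I_1-I_2}{2n}+\frac{K_\omega-I_1}{2n}=\frac{K_\omega-I_2}{2n}.$$

By Eq. (22), the moments of this difference up to order $k$ are at most $\tau/2$ in absolute value for large $n$.

Finally, give network $t\in\{0,1\}$ the leaks $c_{0u}=1-\exp(-\tau w^t_u/4)$. Both networks have $Z=1-e^{-\tau/4}\le\tau/4$, so Lemma 1 yields Eq. (7). Lemma 1 also shows that Lemma 2 applies with $\alpha=1/(4n)$, which gives (M2) with $\gamma=1/(32n^2)$. Condition (M1) holds because every node is abnormal in a non-null case with probability at least $1/(4n)$, and every link has strength at least $1/2$. □

### 3. Proof of Theorem 5.

(a) In Step 1, let $W$ be the empirical distribution of the database plus mass $1/z-1$ on the null case. By Eq. (12) and the grid argument for Eq. (11), $|(W-M)[g_\theta]|=O(\eta)$ for all $\theta$. So Eq. (13) holds without the term in $Q/z-M$, and Eq. (19) holds with $\sigma=0$. The proof of Theorem 2 then applies with $\ell(i)$ and $L$ replaced by 1.

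(b) We may assume $d\le n$. Call a node *wide* if it has more than $d$ parents. Run SPM as before, except in Steps 3 and 4 at nodes that Step 2 finds not to be wide.

At such a node, estimate the probability of each instantiation of $\pi_i$ by averaging the corresponding product of factors $y_j$ and $1-y_j$. These estimates are unbiased, and each product is at most $\mu^{-d}$ in absolute value. Thus $O((2/\mu)^{2d}\eta^{-2}(d+\ln(n/\delta)))$ cases give $\ell_1$ error at most $\eta$ for all the true parent sets concerned. Let $W$ be the nearest probability vector in $\ell_1$, plus mass $1/z-1$ on the null instantiation. Then Eq. (19) holds at this node with $\sigma=0$.

Redefine $\ell(i)$ as 1 plus the largest number of wide nodes on a path ending at $v_i$. Every ancestor $v_j$ of a wide node $v_i$ has $\ell(j)\le\ell(i)-1$, so Eq. (17) holds at wide nodes. The induction goes through with $L=H+1$. □

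### 4. Proof of Theorem 6.

Take roots $v_1,v_2$ of prior $1/2$, then layers $U_1,\dots,U_h$ of $q$ nodes each, and finally $U_{h+1}=\{v_n\}$. Link every node of $U_t$ to every node of $U_{t+1}$ with strength 1. For $u\in U_t$ put

$$\omega_u=(1-q)^{t-h-1},\qquad\lambda_u=1/n,\qquad\lambda'_u=(1-\omega_u)/n.$$

In the first network, $c_{1u}=1-e^{-\lambda_u}$ and $c_{2u}=1-e^{-\lambda'_u}$. In the second, the two roots exchange roles. Since $\lambda'_n=0$, the DAGs differ. All other $\lambda'_u$ lie between $1/(2n)$ and $3/(2n)$.

By symmetry, only pairs consisting of a root and a non-root $v_u$ can have different frequencies. Let $S_u$ consist of $u$ and all earlier layers $U_t$. In the first network,

$$P(x_u=0\mid x_1,x_2)=\exp\Big(-\sum_{j\in S_u}(x_1\lambda_j+x_2\lambda'_j)\Big).$$

Exchanging the roots changes this by at most $|\sum_{j\in S_u}\omega_j|$. When $u$ moves from $U_t$ to $U_{t+1}$, that sum changes by $(1-q)^{t-h}+(q-1)(1-q)^{t-h-1}=0$. So it always equals $(1-q)^{-h}$, which proves the bound on pair frequencies.

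Condition (M1) holds with $\gamma=\Omega(1/n)$. Condition (M2) at the roots follows from $\hat P(x_1=0)=1/3$. Now fix a non-root $v_i$ and a function $g$, and put $r=\hat E|f_i-g|$. We may assume that $r$ is below a small constant.

Each of the three non-null root states occurs, with all other nodes normal, with probability at least $e^{-3}/3$. On these three cases $f_i\ge1/2$ and $|f_i-g|=O(r)$. Write $g_{10},g_{01},g_{11}$ for the three values of $g$. Then

$$1-b_0=g_{10}g_{01}/g_{11},\qquad1-b_1=g_{11}/g_{01},\qquad1-b_2=g_{11}/g_{10}.$$

So these three parameters have error $O(r)$.

For any non-root $u<i$, with probability $\Omega(1/n)$ the root state is $(1,0)$ and the only open link out of $v_1$ leads to $v_u$. If $u$ is in the layer of $v_i$, this event gives $b_u=O(nr)$. If $u$ is in the preceding layer, then on this event $f_i=0$ and $g\ge g_{10}(1-b_u-O(n^2r))$. Hence $1-b_u=O(n^2r)$, and (M2) holds with $\gamma=\Omega(n^{-2})$. □
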